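# Improving a given nonlinear observer for every disturbance under white measurement noise: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisory multi-observers are known to improve a given observer with respect to a cost built from the measured output. We determine when the true state estimation error can be reduced for every disturbance. The output is linear and is corrupted by white Gaussian noise of known intensity, and the input is known over a finite horizon. The given observer is globally Lipschitz, its output estimate is linear in its state, and its gain may follow an ordinary differential equation, as in an extended Kalman filter. We prove a dichotomy. If the map from the measurement to the residual is affine and nonexpansive, as it is for a Kalman filter, then no causal estimator improves on the observer for all additive disturbances. In every other case, a hybrid multi-observer with finitely many modes lowers the mean-square state error by a positive margin that is independent of the disturbance and of the initial plant state. The best such margin is a relative entropy distance. The multi-observer attains it to any accuracy and preserves input-to-state stability. For continuously differentiable observers, we also compute the margin to leading order for small noise.

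## I. Introduction

Convergent observers can be designed for large classes of nonlinear systems, but optimal ones usually cannot. This has motivated methods that take an existing observer and try to make it better, for instance by uniting it with another observer [3] or by reshaping its correction term [4]. Petri, Postoyan, Astolfi, Nešić and Andrieu [1] run additional modes next to a nominal observer and let monitoring variables choose among them. They prove input-to-state stability and leave conditions for strict improvement as an open problem. Their later work [2] gives sufficient conditions for a strict decrease of the monitoring cost. That cost is a function of the output residual, so its decrease does not imply a smaller state estimation error.

This paper addresses the underlying question: *which observers can be improved, in terms of the true error, whatever the disturbance?* Some assumption on the noise is unavoidable. If noise and disturbance are both arbitrary, the nominal estimate is itself a possible plant trajectory, and on that trajectory its error is zero. We therefore take the measurement noise to be white and Gaussian, and we assume nothing about the disturbance.

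We consider globally Lipschitz observers whose output estimate is linear in their state and whose gain follows an ordinary differential equation. Within this class, the only observers that cannot be improved are those whose residual is an affine nonexpansive function of the measurement. Every other one can be improved by a margin that is uniform over all disturbances, including arbitrarily large ones. We identify the best margin and approach it with a finite multi-observer that retains the input-to-state stability of the nominal observer. Examples include a high-gain observer for the Van der Pol oscillator and the extended Kalman filter for the pendulum.

The result is a nonlinear estimation counterpart of Kalman's inverse optimality theorem [5]. In statistical terms it is an admissibility theorem [6], [7], and the nonexpansiveness condition has a static analogue in [8]. Several of our tools are known.

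- Mismatched causal estimation errors are relative entropies [9], a fact used for minimax filtering in [10].
- Projection in relative entropy [11] produces dominating predictors, as shown for compact multinomial models in [12].
- Exponential weighting of a bank of filters goes back to [13]. Filters with small regret against a class of linear filters are studied in [14].

These ideas suggest our formula for the margin. They do not tell when it is positive, or whether a finite-dimensional system can achieve it. Our main contributions are a rigidity theorem, which answers the first question, and a construction, which answers the second. Nonexistence theorems for finite-dimensional filters [15] fix a signal model and exclude filters. Here the observer is fixed, and we exclude every signal model, Markovian or not.

Section II collects preliminaries and Section III states the problem. The scheme is described in Section IV and modeled in Section V. The guarantees are given in Section VI and applied in Section VII. Section VIII concludes, and the main proofs are in the Appendix.

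## II. Preliminaries

Fix $T>0$. Let $\mathbb H:=L^2([0,T];\mathbb R^m)$, with norm $\|\cdot\|$. Let $\mathbb C\subset\mathbb H$ be the space of continuous paths starting at $0$, with norm $\|\cdot\|_\infty$. We write $Vz(t):=\int_0^tz$. The process $B$ is a standard Brownian motion in $\mathbb R^m$, and $\mathbb W$ is the law of $\sigma B$ on $\mathbb H$, where $\sigma>0$. The Gaussian density with mean $b$ and covariance $sI$ is $\gamma_{b,s}$. The letter $c$ denotes constants that may change from line to line.

Let $(\phi_i)_{i\ge1}$ be the orthonormal basis of $\mathbb H$ formed by the functions $\sqrt{2/T}\cos((j-\frac12)\pi t/T)$, $j\geq 1$, times the coordinate vectors. For $\sigma=1$, the coordinates
$$X_i(Y):=\int_0^T\phi_i^\top dY=-\langle\dot\phi_i,Y\rangle$$
are continuous on $\mathbb H$, generate its Borel sets, and are independent standard Gaussians under $\mathbb W$.

We use the following facts, where $\mathrm{KL}$ denotes relative entropy.

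**(F1)** [16, Ch. 1] We have $\mathrm{KL}(P\|Q)=\sup_F\{E_PF-\log E_Qe^F\}$ over bounded continuous $F$. The inequality $\geq$ holds for any measurable $F$ for which the right-hand side is defined. Relative entropy is jointly weakly lower semicontinuous and invariant under Borel bijections. It is the limit of its restrictions to increasing generating $\sigma$-fields. If $(Q_k)$ is tight and $\sup_k\mathrm{KL}(P_k\|Q_k)<\infty$, then $(P_k)$ is tight.

**(F2)** [17, Chs. 6–7] Let $\sigma=1$. If $g$ is a causal functional with $\|g\|_\infty\le c(1+\|Y\|_\infty)$, then $\exp(\int_0^t g^\top dY-\frac12\int_0^t|g|^2)$ is a $\mathbb W$-martingale. Under the corresponding law, $Y-Vg$ is a Brownian motion. If $Y=Vz+B$, with $z$ independent of $B$ and $E\|z\|^2<\infty$, the law of $Y$ has a density of this form with $g=\bar z$, where $\bar z(t):=E[z(t)\mid Y(s),s\le t]$. In that case $Y-V\bar z$ is a Brownian motion.

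**(F3)** [18] Consider a continuous function on a product of two convex sets that is convex in the first variable and concave in the second. If the first set is compact, then $\min\sup=\sup\min$.

## III. Problem statement

The plant is
$$\dot x=f_p(x,u)+v,\qquad dY=Cx\,dt+\sigma\,dB,\tag{1}$$
where $x\in\mathbb R^n$, $f_p$ is continuous, $v$ is an unknown integrable disturbance, and $\sigma$ is known. The process $Y$ is the time integral of the measured output. We choose coordinates in which $CC^\top=I_m$.

Since $x(0)$ and $v$ are arbitrary, every deterministic absolutely continuous path $x$ on $[0,T]$ is a possible trajectory. We call such a path a *scenario*. An improvement that holds for all scenarios also holds for any plant $\dot x=f_p(x,u,v)$, however $v$ enters.

The nominal observer has state $\xi=(\chi,p)$ and is given by
$$d\chi=f_o(\xi)\,dt+L(p)\,dr,\qquad \dot p=f_a(\xi),\qquad \hat x_1=\psi(\xi),\qquad dr=dY-C\hat x_1\,dt.\tag{2}$$
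Here $\xi(0)=\xi_0$, and $r$ is the integrated residual, with $r(0)=0$. The variable $p$ contains any Riccati variables, adaptive gains and clocks. It also generates the known input $u$, which may for instance be held constant on $[0,T]$.

**Assumption 1.** The maps $f_o,f_a,\psi$ are globally Lipschitz, and $f_a$ is bounded. The map $L$ is twice continuously differentiable and is bounded together with its first two derivatives. □

This covers Lipschitz observers with a constant gain. It also covers extended Kalman filters for models whose Jacobian is bounded and Lipschitz. Indeed, their Riccati variable stays in a compact set on $[0,T]$, outside which the equations can be cut off.

A *causal estimator* $\hat x$ is a progressively measurable functional of $Y$. With $e_1:=x-\hat x_1$ and $e:=x-\hat x$, its improvement in scenario $x$ is
$$\mathcal I(\hat x,x):=E\int_0^T\big(|e_1|^2-|e|^2\big)\,dt\in[-\infty,\infty).\tag{3}$$
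We want to know when $\mathcal I$ can be made positive in all scenarios, how large $\inf_x\mathcal I(\hat x,x)$ can be, and how to achieve it.

## IV. Hybrid estimation scheme

The scheme consists of the nominal observer, additional modes, monitoring variables, a selection criterion and a reset rule. A timer $\tau\in[0,T]$ measures the time since the last reset.

### A. Additional modes

Mode $1$ is the nominal observer, and $g_1:=0$. For $k\in\{2,\dots,N+1\}$, mode $k$ is
$$\hat x_k=\hat x_1+C^\top g_k,\qquad g_k=H_k(\tau)\zeta_k,\qquad d\zeta_k=L_k(\tau)\,(dY-C\hat x_k\,dt),\tag{4}$$
with initial value $\zeta_k^0$. Each mode is thus a linear observer of the nominal output error, with its own gain. We use two families, neither of which depends on the plant.

- *Type I*, with parameters $d\ge1$, $b\in\mathbb R^d$ and $s>0$, $s\neq1$. Put $\kappa:=s-1$, $H_k:=[\phi_1\cdots\phi_d]$ and $G(\tau):=\int_0^\tau H_k^\top H_k$. Then $L_k:=\kappa(I+\kappa G)^{-1}H_k^\top$ and $\zeta_k^0:=\sigma b$.
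- *Type II*, with an integer parameter $j\ge1$. Here $H_k:=I_m$, $L_k:=jI_m$ and $\zeta_k^0:=0$.

The inverse above exists because $0\preceq G\preceq I$ and $\kappa>-1$. For $s<1$ the gain has a destabilizing sign. As in [1], the additional modes need not converge.

### B. Monitoring variables

Each mode is evaluated by
$$d\eta_k=|g_k|^2dt-2g_k^\top dr,\qquad\eta_k(0)=0.\tag{5}$$
When $dY=y\,dt$, this gives $\dot\eta_k=|y-C\hat x_k|^2-|y-C\hat x_1|^2$. So $\eta_k$ is the undiscounted residual cost of [1], taken relative to the nominal mode. Unlike each of the two terms, the difference remains finite under white noise.

### C. Selection criterion

Given weights $\omega_k\ge0$ that sum to one, we use a soft minimum:
$$\bar g:=\frac{\sum_k\omega_ke^{-\eta_k/(2\sigma^2)}g_k}{\sum_k\omega_ke^{-\eta_k/(2\sigma^2)}},\qquad \hat x:=\hat x_1+\vartheta\,C^\top\bar g.\tag{6}$$
The gate $\vartheta\in\{0,1\}$ starts at $0$ and switches to $1$ when $|r|$ first reaches a threshold $\delta>0$. The nominal estimate is therefore left unchanged while its residual is small.

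### D. Reset rule

At time $0$ and whenever $\tau=T$, we set
$$\tau^+=0,\quad r^+=0,\quad\vartheta^+=0,\quad\eta_k^+=0,\quad\zeta_k^+=\zeta_k^0,\quad\omega^+=\Omega(\xi),\tag{7}$$
where $\Omega$ is a Borel map taking finitely many values. The nominal estimate is never reset.

## V. Hybrid model

The state of the scheme is $q:=(\xi,r,\zeta,\eta,\omega,\vartheta,\tau)$. It flows according to (2), (4), (5) and $\dot\tau=1$, with $\omega$ and $\vartheta$ constant. It jumps according to (7) when $\tau=T$, and according to $\vartheta^+=1$ when $\vartheta=0$ and $|r|\ge\delta$.

There are at most two jumps per period, so Zeno solutions do not occur. Under white noise the flow is an Itô equation. Under deterministic noise we obtain a hybrid system in the sense of [19], with inputs. We call any such system a *finite multi-observer*.

## VI. Performance and stability guarantees

### A. Assumption on the output map

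**Assumption 2.** There is a matrix $C_o$ such that $C\psi(\xi)=C_o\chi$ for all $\xi$. □

This holds whenever the observer is written in the plant coordinates, that is, $\hat x_1=\chi$.

Feed (2) with a deterministic signal $y\in\mathbb H$, so that $dY=y\,dt$. The *sensitivity map* is
$$\mathcal S:\mathbb H\to\mathbb H,\qquad y\mapsto y-C\hat x_1.$$
We say that the observer is *of Kalman type at $\xi_0$* if $\mathcal S$ is affine and its linear part $S$ satisfies $\|S\|\le1$.

This condition is deterministic and does not involve $\sigma$. For a stable linear time-invariant observer, it holds for all $T$ if and only if the sensitivity function has $H_\infty$ norm at most one. That is the return difference inequality of [5].

### B. Strict improvement

**Theorem 1.** Suppose Assumptions 1–2 hold, and fix $T,\sigma>0$ and $\xi_0$.

(i) If the observer is of Kalman type at $\xi_0$, then every causal estimator with $\mathcal I(\hat x,x)\ge0$ for all scenarios equals $\hat x_1$ almost surely, for almost all $t$.

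(ii) Otherwise, there is a finite multi-observer with $\inf_x\mathcal I(\hat x,x)>0$. □

There is no intermediate case. Either every change to the observer makes it worse in some scenario, or it can be improved by a fixed amount in all of them. Theorem 1 follows at once from Theorem 2 and Propositions 1–2 below.

### C. The best margin

Let $Q_{\xi_0}$ be the law of $Y$ obtained when (2) is driven by $r=\sigma B$. This is the law of the measurement under which the nominal residual is pure noise. Let
$$\mathcal N:=\{\mu*\mathbb W:\ \mu\text{ a probability measure on }\mathbb H\}$$
be the set of laws of a signal plus independent noise. Define
$$\Delta(\xi_0):=2\sigma^2\inf_{P\in\mathcal N}\mathrm{KL}(P\|Q_{\xi_0}).\tag{8}$$

**Theorem 2.** Suppose Assumption 1 holds. Then $\Delta$ is finite and continuous, and the following hold.

(a) Every causal estimator satisfies $\inf_x\mathcal I(\hat x,x)\le\Delta(\xi_0)$.

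(b) If $\Delta(\xi_0)=0$, the conclusion of Theorem 1(i) holds.

(c) For every compact set $\mathcal X$ and every $\varepsilon>0$, there is a finite multi-observer such that
$$\mathcal I(\hat x,x)\ge\max\{\Delta(\xi_0)-\varepsilon,\,0\}\tag{9}$$
for all $\xi_0\in\mathcal X$ and all scenarios. For $\xi_0\notin\mathcal X$, it returns $\hat x=\hat x_1$ on $[0,T]$. □

The next proposition is the rigidity result.

**Proposition 1.** Under Assumptions 1–2, if $\Delta(\xi_0)=0$, then $\mathcal S$ is affine. □

**Proposition 2.** Suppose Assumption 1 holds and $\mathcal S$ is affine. Then $S^*S-I$ is Hilbert–Schmidt. If $\lambda_i$ denote the eigenvalues of $S^*S$, then
$$\Delta(\xi_0)=\sigma^2\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i).\tag{10}$$
In particular, $\Delta(\xi_0)=0$ if and only if $\|S\|\le1$. □

**Remark 1.** Assumption 2 cannot be dropped from Proposition 1. For $\sigma=C=1$, consider $d\chi=\tanh\chi\,dt+dr$ with $\hat x_1=\chi+\tanh\chi$. This is the Beneš filter [20], which is the exact filter of a non-Gaussian signal. It is nonlinear and has $\Delta=0$. □

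**Remark 2.** Suppose the error is weighted by a matrix $M\succ0$. Replace $C^\top$ in (6) by $\varrho M^{-1}C^\top$, where $\varrho:=1/\lambda_{\max}(CM^{-1}C^\top)$. Expanding the square shows that (9) then holds with its right-hand side multiplied by $\varrho$. □

The improvement accumulates over successive periods.

**Corollary 1.** Suppose Assumptions 1–2 hold, and the observer is of Kalman type at no point of a compact set $\mathcal X$. Then $\Delta_{\mathcal X}:=\min_{\mathcal X}\Delta>0$. Run the multi-observer of Theorem 2(c) with $\varepsilon<\Delta_{\mathcal X}$. Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$. Assume that $\xi(jT)$ and the restriction of $x$ to $[jT,(j+1)T]$ are $\mathcal F_{jT}$-measurable for each $j$. Then, whenever $E\int_0^{JT}|e_1|^2<\infty$,
$$E\int_0^{JT}\big(|e_1|^2-|e|^2\big)dt\ \ge\ (\Delta_{\mathcal X}-\varepsilon)\sum_{j=0}^{J-1}\Pr\big(\xi(jT)\in\mathcal X\big).$$

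*Proof.* Positivity follows from Propositions 1–2 and the continuity of $\Delta$. Condition on $\mathcal F_{jT}$, apply Theorem 2(c), and sum over $j$. ∎

The measurability condition allows random disturbances independent of $B$. It also allows output feedback sampled and held with period $T$, the held value being stored in $p$.

### D. Input-to-state stability

We now return to deterministic noise, as in [1].

**Theorem 3.** Let $dY=(Cx+w)\,dt$, with $w$ locally essentially bounded. For every finite multi-observer there is a constant $c$ such that
$$|\hat x(t)-\hat x_1(t)|\le c\int_{\max\{t-T,0\}}^t(|e_1|+|w|)\,ds.$$
Suppose in addition that $|e_1(t)|\le\beta(|e_1(0)|,t)+\rho(\|v\|_\infty+\|w\|_\infty)$, with $\beta\in\mathcal{KL}$, $\rho\in\mathcal K_\infty$ and the norms taken on $[0,t]$. Then
$$|e(t)|\le(1+cT)\Big[\beta\big(|e_1(0)|,\max\{t-T,0\}\big)+\rho(\|v\|_\infty+\|w\|_\infty)\Big]+cT\|w\|_\infty.$$

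*Proof.* Let $r^\star$ be the maximum of $|r|$ since the last reset. Integration by parts in (4) gives $|\bar g|\le\max_k|g_k|\le c_0+c_1r^\star$ for some constants $c_0,c_1$. Since $\vartheta=1$ implies $r^\star\ge\delta$, we get $|\hat x-\hat x_1|\le(c_0/\delta+c_1)r^\star$. Both claims now follow from $\dot r=Ce_1+w$. ∎

### E. Size of the margin

Let $y^0$ be the output estimate generated by (2) with $r\equiv0$, so that $\mathcal S(y^0)=0$.

**Theorem 4.** Suppose Assumption 1 holds and $f_o,f_a,\psi$ are continuously differentiable. Let $S$ be the sensitivity operator of the observer linearized along $y^0$, and let $\lambda_i$ be the eigenvalues of $S^*S$. Then
$$\lim_{\sigma\to0}\frac{\Delta(\xi_0)}{\sigma^2}=\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i).\qquad\square$$

The margin is therefore of order $\sigma^2$, like the error caused by the noise, exactly when the linearized sensitivity has gain above one. Otherwise it is $o(\sigma^2)$, although under Assumption 2 it is still positive whenever $\mathcal S$ is not affine.

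## VII. Case study

### A. Observers in normal form

Let $C=[1\ 0\ \cdots\ 0]$ and $\hat x_1=\chi$, with
$$d\chi_i=\chi_{i+1}dt+l_i(p)\,dr\quad(i<n),\qquad d\chi_n=\varphi(\chi,p)\,dt+l_n(p)\,dr.\tag{11}$$

**Proposition 3.** Suppose (11) satisfies Assumption 1 and $s\mapsto\varphi(\chi_0+sL(p_0),p_0)$ is not affine. Then $\Delta(\chi_0,p_0)>0$ for all $T,\sigma>0$.

*Proof.* Suppose that $\Delta=0$. By Proposition 1 and Lemma 1 in the Appendix, $\chi_1(t)$ and $r(t)$ are affine in $Y\in\mathbb C$ for all $t$.

Assume the same holds for $\chi_i$. Add to $Y$ a ramp of height one on $[t,t+\epsilon]$. The resulting change in $\chi_i(t+\epsilon)$ is independent of $Y$, and by Lemma 1(c) it tends to $l_i(p(t))$ as $\epsilon\to0$. Thus $l_i(p(t))$ is independent of $Y$. It follows that $\dot\chi_i-l_i\dot r$ is affine on $C^1$ paths. By continuity, $\chi_{i+1}(t)$ is affine on $\mathbb C$, where $\chi_{n+1}:=\varphi(\chi,p)$.

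By induction, $\varphi(\chi(t),p(t))$ is affine in $Y$. Evaluate it at $t=\epsilon$ along a ramp of height $s$ on $[0,\epsilon]$, and let $\epsilon\to0$. This shows that $\varphi(\chi_0+sL(p_0),p_0)$ is affine in $s$, a contradiction. ∎

Consider the Van der Pol observer of [1]. It has $L=(600,\,80000)$ and $\varphi=\mathrm{sat}(-\chi_1+0.5(1-\chi_1^2)\chi_2)$, saturated at $10$. To make $\varphi$ globally Lipschitz, we also saturate its arguments, at any level of at least $3$. Along every line of direction $L$, $\varphi$ tends to $\mp10$ as $s\to\pm\infty$, so it is not affine there. This observer can therefore be strictly improved from every initial state, on every horizon and at every noise level.

The same holds for the extended Kalman filter of the pendulum with a positive definite initial covariance, since there $\varphi=-\sin\chi_1$ and $l_1>0$.

### B. Structured disturbances

Theorem 1(i) relies on the disturbance acting on all equations. If it does not, even an observer of Kalman type may be improvable in the long run, and explicitly so.

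Let $n\ge3$, let the gains in (11) be constant, and suppose the plant satisfies $\dot x_1=x_2$ and $\dot x_2=x_3$. For $\nu>0$, define
$$\alpha:=\tfrac12l_1^2-l_2,\qquad \mathsf b:=\big(-\tfrac12l_1^2-\nu l_1,\ l_1+\nu,\ -1,\ 0,\dots,0\big),\qquad\theta:=2\alpha\nu/|\mathsf b|^2.$$
Consider the estimator
$$d\zeta=-\nu\zeta\,dt+dr,\qquad\zeta(0)=0,\qquad\hat x=\hat x_1+\theta\zeta\mathsf b.$$

**Proposition 4.** For any nonanticipative input and disturbance such that $\sup_tE|e_1(t)|^2<\infty$,
$$E\int_0^t\big(|e_1|^2-|e|^2\big)ds=\frac{2\nu\alpha^2\sigma^2}{|\mathsf b|^2}\,t+O(1)\qquad\text{as }t\to\infty.$$

*Proof.* Let $\tilde x_i:=x_i-\chi_i$. Then $d\tilde x_i=\tilde x_{i+1}dt-l_i\,dr$ for $i=1,2$, and $dr=\tilde x_1dt+\sigma dB$. Put
$$\Psi:=\tfrac\alpha2\zeta^2+\tfrac12\tilde x_1^2+l_1\tilde x_1\zeta-\tilde x_2\zeta.$$
By Itô's formula, the drift of $\Psi$ is $\mathcal L\Psi=\zeta\,\mathsf b^\top e_1-\alpha\nu\zeta^2-\alpha\sigma^2/2$. Hence $|e_1|^2-|e|^2=2\theta\,\mathcal L\Psi+\theta\alpha\sigma^2$. Since $e_1$ and $\zeta$ have bounded second moments, $E\Psi$ is bounded and the stochastic integral has zero mean. ∎

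The number $2\alpha$ is the sum of the squares of the roots of $s^n+l_1s^{n-1}+\dots+l_n$. So for $n\geq 3$, one extra state improves every high-gain observer tuned with real poles, at a rate of order $\sigma^2$ that does not depend on $\varphi$ or $v$.

## VIII. Conclusion

Under white measurement noise and Assumptions 1–2, an observer can be improved for all disturbances exactly when it is not of Kalman type. A finite multi-observer then achieves the best uniform margin to any accuracy and preserves input-to-state stability.

The general construction corrects the estimate only in the range of $C^\top$. The proof of Theorem 2(a) shows that this is necessary when the disturbance is unrestricted. Our compactness argument gives no bound on the number of modes. Obtaining such a bound, and extending the classification to structured disturbances and colored noise, are questions we leave open.

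## Appendix

Except in the proof of Theorem 4, we take $\sigma=1$. The general case follows by dividing $x,\chi,Y$ by $\sigma$, which preserves the assumptions and divides $\mathcal I$ and $\Delta$ by $\sigma^2$. We write $\hat y:=C\hat x_1$, $D:=\Delta/2$ and $Q:=Q_{\xi_0}$.

### A. Two lemmas

The first lemma uses the pathwise transformation familiar from robust filtering [21].

**Lemma 1.** Under Assumption 1, the following hold.

(a) The map $Y\mapsto r$ extends to a homeomorphism $\Phi_{\xi_0}$ of $\mathbb H$. This map and its inverse preserve $\mathbb C$ and $V\mathbb H$, and both are jointly continuous in $\xi_0$ and the path.

(b) For $Y\in\mathbb C$, the trajectory $\xi$ is a causal function of $(\xi_0,Y)$ that is Lipschitz on bounded sets for the supremum norm. On every interval $[0,t]\subset[0,T]$,
$$\|\xi\|_\infty\le c\big(1+|\xi_0|+\min\{\|Y\|_\infty,\|r\|_\infty\}\big).$$

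(c) For $Y\in\mathbb C$, both $\chi-L(p)Y$ and $p$ are Lipschitz in time, with constant $c(1+|\xi_0|+\|Y\|_\infty)$.

*Proof.* With $\theta:=\chi-L(p)Y$, system (2) becomes
$$\dot\theta=f_o-L(p)C\psi-(\partial L(p)f_a)Y,\qquad\dot p=f_a,$$
where the maps are evaluated at $(\theta+L(p)Y,p)$. The right-hand side is bounded by $c(1+|\theta|+|p|+|Y|)$. For $(\theta,p)$ and $(\theta',p')$ in a bounded set, its increments are at most
$$c(1+|Y|^2+|Y'|^2)\,|(\theta-\theta',p-p')|+c(1+|Y|+|Y'|)\,|Y-Y'|.$$
Grönwall's inequality gives a unique solution for every $Y\in\mathbb H$, the stated bounds in terms of $Y$, and the continuity of $r=Y-V\hat y$.

When $r$ is given, apply the same argument to $\chi-L(p)r$ and set $Y=r+V\hat y$. The two maps are mutually inverse on the dense set $V\mathbb H$, hence everywhere. ∎

By (F2), the restriction of $Q$ to $[0,t]$ has density $e^{\ell_t}$ with respect to $\mathbb W$, where
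$$\ell_t(Y):=\int_0^t\hat y^\top dY-\frac12\int_0^t|\hat y|^2ds.$$

A *smooth prior* is a random signal $z=\sum_{i\le d}z_i\phi_i$ with square-integrable coefficients, independent of $B$. Let $P_z\in\mathcal N$ be the law of $Vz+B$. Taking the expectation of the log-likelihood ratio given by (F2) yields the identity of [9]:
$$2\,\mathrm{KL}(P_z\|Q)=E\|\bar z-\hat y\|^2.\tag{12}$$

**Lemma 2.** The set $\mathcal N$ is convex and weakly closed, and the infimum in (8) is finite and attained at some $P$. There are smooth priors whose laws $P_d$ satisfy $\mathrm{KL}(P_d\|Q)\to D$ and $dP_d/d\mathbb W\to dP/d\mathbb W$ almost surely. Moreover, $\Delta$ is upper semicontinuous.

*Proof.* Convexity is clear. If $\mu_k*\mathbb W$ converges, then $(\mu_k)$ is tight, because the signal is the difference of two tight variables. Hence $\mathcal N$ is closed. The infimum is finite by (12) with $z=0$, and it is attained by (F1).

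Under either $\mathbb W$ or $Q$, we have $\ell_T=U\pm\frac12\|\hat y\|^2$, where $U$ is the terminal value of a martingale with quadratic variation $\|\hat y\|^2$. Also $Ee^{\pm aU}\le(Ee^{2a^2\|\hat y\|^2})^{1/2}$. By Lemma 1(b) and the Gaussian tails of the Brownian supremum, $e^{a|\ell_T|}$ is therefore integrable under both laws for some $a>0$. By (F1), $E_P|\ell_T|<\infty$, and so
$$\mathrm{KL}(P\|\mathbb W)=\mathrm{KL}(P\|Q)+E_P\ell_T<\infty.$$

Let $\rho:=dP/d\mathbb W$ and $\rho_d:=E_{\mathbb W}[\rho\mid X_1,\dots,X_d]$. Write $P$ as the law of $Z+B$, with $Z$ independent of $B$. Then $P_d:=\rho_d\mathbb W$ is the law associated with $z=\sum_{i\le d}X_i(Z)\phi_i$. This is a smooth prior, since $E_PX_i^2<\infty$ by (F1).

Martingale convergence gives $\rho_d\to\rho$ almost surely. The inequalities of Jensen and Young give
$$-1/e\le\rho_d\log\rho_d\le E_{\mathbb W}[\rho\log\rho\mid X_1,\dots,X_d],\qquad a\rho_d|\ell_T|\le\rho_d\log\rho_d+e^{a|\ell_T|}.$$
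Thus $\rho_d\log\rho_d-\rho_d\ell_T$ is uniformly integrable, and $\mathrm{KL}(P_d\|Q)\to\mathrm{KL}(P\|Q)$.

It follows that $\Delta$ is the infimum of (12) over smooth priors. Each of these expressions is continuous in $\xi_0$, by Lemma 1(b) and dominated convergence. Hence $\Delta$ is upper semicontinuous. ∎

### B. Proof of Theorem 2(a) and (b)

Suppose $\mathcal I(\hat x,x)\ge\iota>-\infty$ for all scenarios. Write $\hat x-\hat x_1=C^\top g+g^\perp$, with $Cg^\perp=0$.

Let $h$ be a smooth path with $Ch=0$. Replacing $x$ by $x+sh$ leaves the law of $Y$ unchanged and adds $2sE\langle h,g^\perp\rangle$ to $\mathcal I$. Since $s$ is arbitrary, this expectation vanishes in every scenario. The variable $\langle h,g^\perp\rangle$ belongs to $L^2(\mathbb W)$, as the scenario $x=0$ shows. By the Cameron–Martin formula, it is orthogonal to all functions $\exp(\sum_{i\le d}z_iX_i)$. These are total in $L^2(\mathbb W)$, so $g^\perp=0$.

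Now average over the scenarios $x=C^\top z$, with $z$ a smooth prior. Since $z(t)-\bar z(t)$ is orthogonal to all functions of the past of $Y$,
$$\iota\le E\|\bar z-\hat y\|^2-E\|\bar z-\hat y-g\|^2.\tag{13}$$
Together with (12) and Lemma 2, this gives $\iota\le\Delta$ and proves (a).

If $\Delta=0$, the minimizer in Lemma 2 is $Q$. With $\iota=0$, inequality (13) gives $E_{P_d}\|g\|^2\le8\,\mathrm{KL}(P_d\|Q)\to0$. Fatou's lemma yields $E_Q\|g\|^2=0$. Since $Q$ is equivalent to $\mathbb W$, this proves (b). ∎

### C. Proof of Theorem 2(c)

*Step 1: the improvement is a log-likelihood ratio.* Put $\Lambda_k:=e^{-\eta_k/2}$ and $\Lambda:=\sum_k\omega_k\Lambda_k$. Then $d\Lambda_k=\Lambda_kg_k^\top dr$, and so
$$d\log\Lambda=\bar g^\top dr-\tfrac12|\bar g|^2dt.$$
We also have $dr=Ce_1dt+dB$ and $|e_1|^2-|e|^2=\vartheta(2\bar g^\top Ce_1-|\bar g|^2)$. The bound $|\bar g|\le c(1+\|r\|_\infty)$ ensures integrability. If $t_\delta$ denotes the minimum of $T$ and the opening time of the gate, then
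$$\mathcal I(\hat x,x)=2E\log\Lambda(T)-2E\log\Lambda(t_\delta).\tag{14}$$

For a Type I mode, solving (4) and applying Itô's formula give
$$\zeta_k=(I+\kappa G)^{-1}\Big(b+\kappa\int_0^tH_k^\top dr\Big),\qquad\log\Lambda_k=\frac{\zeta_k^\top(I+\kappa G)\zeta_k-|b|^2}{2\kappa}-\frac12\log\det(I+\kappa G).\tag{15}$$
Since $G(T)=I$, it follows that
$$\Lambda_k(T)=\gamma_{b,s}(X)/\gamma_{0,1}(X),\qquad X:=(X_1(r),\dots,X_d(r)).\tag{16}$$

For a Type II mode, let $R_jr(t):=\int_0^tje^{-j(t-s)}r(s)\,ds$. Then
$$\zeta_k=j(r-R_jr),\qquad\log\Lambda_k(t)=\frac{|\zeta_k(t)|^2}{2j}+\frac12\int_0^t|\zeta_k|^2ds-\frac{mjt}2.\tag{17}$$

*Step 2: Type II modes handle large or oscillatory residuals.* Fix $\xi_0$ and $\epsilon\in(0,\frac12)$, and write $D=D(\xi_0)$. Give the Type II mode with parameter $j$ the weight $\epsilon2^{-j}$. If this mode is present, then (17) gives $E\log\Lambda(T)\ge D$ unless
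$$E\|r-R_jr\|^2\le c_0/j,\qquad c_0:=2D+2\log(2/\epsilon)+mT.\tag{18}$$

We claim that a sequence of laws $(M_i)$ on $\mathbb H$ is tight if $M_i$ satisfies (18) for all $j\le i$. The operator $I-R_1$ has the bounded inverse $I+V$, so the second moments are bounded by some $c_1$. Let $\Pi_d$ be the orthogonal projection onto $\phi_1,\dots,\phi_d$. For $i\ge j$,
$$E_{M_i}\|r-\Pi_dr\|^2\le2c_0/j+2c_1\|(I-\Pi_d)R_j\|^2.$$
The operator $R_j$ is compact, and only finitely many indices satisfy $i<j$. Hence $\sup_iE_{M_i}\|r-\Pi_dr\|^2\to0$ as $d\to\infty$. Together with the moment bound, this implies tightness.

*Step 3: one function handles the remaining residuals.* Let $\mathcal M_\xi$ be the image of $\mathcal N$ under $\Phi_\xi$. It contains the law of $r$ in every scenario when the observer starts at $\xi$. It is convex, and the set $\{(\xi,M):M\in\mathcal M_\xi\}$ is closed by Lemmas 1–2. By invariance of relative entropy, $\mathrm{KL}(M\|\mathbb W)\ge D$ on $\mathcal M_{\xi_0}$.

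Let $\mathcal M^\star$ consist of the laws in $\mathcal M_{\xi_0}$ that satisfy (18) for all $j$. This set is convex and closed, and it is compact by Step 2. By (F1),
$$\mathrm{KL}(M\|\mathbb W)=\sup_F\{E_MF-\log E_{\mathbb W}e^F\},$$
where $F$ ranges over the bounded continuous functions of finitely many $X_i$. By (F3), there is one such function $F=F(X_1,\dots,X_d)$ with
$$E_{\mathbb W}e^F=1,\qquad E_MF>D-\epsilon\quad\text{for all }M\in\mathcal M^\star.$$
If $\mathcal M^\star$ is empty, take $F=0$.

There exist an integer $j_0$ and a neighborhood $\mathcal U$ of $\xi_0$ with the following property: if $\xi\in\mathcal U$ and $M\in\mathcal M_\xi$ satisfies (18) for all $j\le j_0$, then $E_MF>D-\epsilon$. Otherwise there would be $\xi_i\to\xi_0$ and $M_i\in\mathcal M_{\xi_i}$, satisfying (18) for $j\le i$, with $E_{M_i}F\le D-\epsilon$. By Step 2, a subsequence would converge. Its limit $M$ would lie in $\mathcal M^\star$ and satisfy $E_MF\le D-\epsilon$, a contradiction.

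*Step 4: Type I modes realize $F$.* The function $f:=e^F\gamma_{0,1}$ is a positive, uniformly continuous probability density on $\mathbb R^d$. Since $F$ is bounded, $f\le\epsilon\gamma_{0,2}$ outside some closed ball.

On that ball, $f$ is bounded away from zero. It is uniformly approximated there by $f*\gamma_{0,s}$ for small $s$, and hence by finite mixtures of the densities $\gamma_{b,s}$. Choose $s<1$ and a finite mixture such that $\sum_k\pi_k\gamma_{b_k,s}\ge(1-\epsilon)f$ on the ball.

Now form the following bank:

- the Type I modes $(d,b_k,s)$, with weights $(1-2\epsilon)\pi_k$;
- the Type I mode $(d,0,2)$, with weight $\epsilon$;
- the Type II modes $j\le j_0$, with weights $\epsilon2^{-j}$;
- the nominal mode, with the remaining weight.

By (16), $\Lambda(T)\ge(1-2\epsilon)(1-\epsilon)e^F$ almost surely. In any scenario, and for any initial state in $\mathcal U$, either (18) fails for some $j\le j_0$ or $EF>D-\epsilon$. In both cases,
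$$E\log\Lambda(T)\ge D-\epsilon+\log\big((1-2\epsilon)(1-\epsilon)\big).\tag{19}$$

*Step 5: the gate.* Fix a finite bank and a bounded set of initial states, and let $\delta<\min\{1,T\}$. Up to time $t_\delta$ we have $|r|\le\delta$. Using (15), (17), integration by parts and $\|G(t)\|\le ct$, we obtain
$$\log\Lambda(t_\delta)\le c(\delta+t_\delta).$$
On the event $\{t_\delta>\delta\}$, Lemma 1(b) bounds $\hat y$ on $[0,\delta]$, so $|Y(\delta)|\le c\delta$. In every scenario, $Y(\delta)$ is Gaussian with covariance $\delta I$. Hence this event has probability at most $c\sqrt\delta$. It follows that $E\log\Lambda(t_\delta)\le c\sqrt\delta$, uniformly over all scenarios.

*Step 6: conclusion.* By (19) and upper semicontinuity, each $\xi_0\in\mathcal X$ has a bank, a weight vector and a neighborhood on which
$$2E\log\Lambda(T)\ge\Delta(\xi_0)-\varepsilon/4\quad\text{in all scenarios},\qquad\Delta\le\Delta(\xi_0)+\varepsilon/4.$$
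Extract a finite subcover, refine it to a Borel partition of $\mathcal X$, and take the union of the banks. Choose $\delta$ so that $2E\log\Lambda(t_\delta)\le\varepsilon/2$.

On a cell whose associated point satisfies $\Delta(\xi_0)>3\varepsilon/4$, let $\Omega$ be the corresponding weight vector. On the other cells and outside $\mathcal X$, let $\Omega:=(1,0,\dots,0)$. Then (14) gives (9).

Finally, (19), Step 5 and part (a) show that $\liminf_{\xi\to\xi_0}\Delta(\xi)\ge\Delta(\xi_0)$. Together with Lemma 2, this proves that $\Delta$ is continuous. ∎

### D. Proof of Proposition 1

If $\Delta=0$, Lemma 2 gives $Q=\mu*\mathbb W$ for some $\mu$. Since $Q$ and $\mathbb W$ are carried by $\mathbb C$, so is $\mu$.

*Step 1: the log-likelihood is convex along shifts.* Divide $[0,t]$ into $2^d$ intervals of length $\epsilon_d$, and let $Y^{(i)}$ denote the increments of $Y$ over these intervals. On the $\sigma$-field that they generate, the density of $Q$ is
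$$\int\exp\Big(\epsilon_d^{-1}\sum_i\big(Z^{(i)\top}Y^{(i)}-\tfrac12|Z^{(i)}|^2\big)\Big)\,\mu(dZ).$$
This function is finite, and it is log-convex in $Y$ by Hölder's inequality. It converges almost surely to $e^{\ell_t}$ as $d\to\infty$. Shifts in $V\mathbb H$ preserve null sets. Hence, for all $h,k\in V\mathbb H$,
$$\ell_t(Y+k+h)+\ell_t(Y+k-h)\ge2\,\ell_t(Y+k)\qquad\mathbb W\text{-a.s.}\tag{20}$$

*Step 2: a short burst in the measurement.* Fix $t<T$, and let $h\in V\mathbb H$ be constant after time $t$. For $a\in\mathbb R^m$, define the ramp
$$k_{a,\epsilon}(s):=a\min\{1,\max\{s-t,0\}/\epsilon\}.$$
Put $K_t:=C_oL(p(t))$. By Assumption 2 and Lemma 1(c), the output estimate along $Y+h+k_{a,\epsilon}$ satisfies
$$\hat y_s=\hat y_t(Y+h)+K_t(Y+h)\,a\,\frac{s-t}\epsilon+o(1),$$
uniformly for $s\in[t,t+\epsilon]$. It is also bounded by $c(1+\|Y\|_\infty)$, uniformly in $\epsilon$.

On $[t,t+\epsilon]$, the terms $\int\hat y^\top dY$ and $\int|\hat y|^2ds$ therefore tend to zero in probability. The remaining term is
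$$\int_t^{t+\epsilon}\hat y^\top dk_{a,\epsilon}\ \longrightarrow\ a^\top\hat y_t(Y+h)+\tfrac12a^\top K_t(Y+h)\,a.$$
Thus $\ell_{t+\epsilon}(Y+h+k_{a,\epsilon})\to\Gamma(Y+h,a)$ in probability, where
$$\Gamma(Y,a):=\ell_t(Y)+a^\top\hat y_t(Y)+\tfrac12\Theta(Y,a),\qquad\Theta(Y,a):=a^\top K_t(Y)a.$$
Apply (20) at time $t+\epsilon$, with shift $k_{a,\epsilon}$ and direction $h+k_{a',\epsilon}$. In the limit,
$$\Gamma(Y+h,a+a')+\Gamma(Y-h,a-a')\ge2\,\Gamma(Y,a)\qquad\text{a.s.}\tag{21}$$
Since $\Gamma$ depends only on the path up to time $t$, (21) holds for every $h\in V\mathbb H$.

*Step 3: the quadratic term does not depend on $Y$.* In (21), replace $(a,a')$ by $(ja,ja')$, divide by $j^2$, and let the integer $j$ tend to infinity. We find that $\Theta$ satisfies the same inequality.

The function $\Theta$ is continuous, $\mathbb W$ has full support in $\mathbb C$, and $V\mathbb H$ is dense in $\mathbb C$. Hence $\Theta$ is convex on $\mathbb C\times\mathbb R^m$. It also vanishes at $a=0$. For $Y,Y'\in\mathbb C$ and $\lambda\in(0,1)$, convexity gives
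$$\Theta\big(Y',(1-\lambda)a\big)\le(1-\lambda)\Theta(Y,a)+\lambda\,\Theta\big(Y+\lambda^{-1}(Y'-Y),0\big)=(1-\lambda)\Theta(Y,a).$$
Let $\lambda\to0$, and then exchange $Y$ and $Y'$. This shows that $\Theta$ is independent of $Y$.

*Step 4: the estimate is affine.* With $a'=0$, inequality (21) now reads
$$\ell_t(Y+h)+\ell_t(Y-h)-2\ell_t(Y)+a^\top\big[\hat y_t(Y+h)+\hat y_t(Y-h)-2\hat y_t(Y)\big]\ge0.$$
Almost surely this holds for all rational $a$, so the bracket vanishes. By continuity and density, it vanishes for all $Y,h\in\mathbb C$. Hence $\hat y_t$ is affine on $\mathbb C$ for every $t<T$, and $\mathcal S$ is affine. ∎

### E. Proof of Proposition 2

By density, $\Phi_{\xi_0}$ is affine on $\mathbb H$. By Lemma 1, $S$ is a bijection of $\mathbb H$, and $I-S$ maps $\mathbb H$ boundedly into $L^\infty$. Therefore $I-S$ is Hilbert–Schmidt, and so is $S^*S-I$. Let $(u_i)$ be an orthonormal eigenbasis of $S^*S$. Its eigenvalues $\lambda_i$ are bounded away from zero.

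Put $Y^0:=\Phi_{\xi_0}^{-1}(0)=Vy^0$ and $U_i:=\int_0^Tu_i^\top d(Y-Y^0)$. Under $Q$, these variables are centered and jointly Gaussian, with covariances $\langle u_i,(S^*S)^{-1}u_j\rangle$. They are thus independent, with variances $1/\lambda_i$.

For the upper bound, let $(N_i)$ be standard Gaussian variables, independent of each other and of $B$. Let $P\in\mathcal N$ be the law of
$$Y^0+\sum_{\lambda_i<1}(\lambda_i^{-1}-1)^{1/2}N_iVu_i+B.$$
The series converges because $V$ is Hilbert–Schmidt. Since $\sum_i(\lambda_i-1)^2<\infty$, the law $P$ is equivalent to $\mathbb W$. Under $P$, the $U_i$ are independent centered Gaussians with variances $\max\{1,1/\lambda_i\}$. Therefore
$$2\,\mathrm{KL}(P\|Q)=\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i).$$

For the lower bound, let $A$ be a finite set of indices with $\lambda_i>1$, and put
$$F:=\tfrac12\sum_{i\in A}\big((\lambda_i-1)U_i^2-\log\lambda_i\big).$$
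Then $E_Qe^F=1$. Under any smooth prior, $U_i$ is a standard Gaussian plus an independent variable, so $EU_i^2\ge1$. By (F1),
$$2\,\mathrm{KL}(P_z\|Q)\ge2E_{P_z}F\ge\sum_{i\in A}(\lambda_i-1-\log\lambda_i).$$
Lemma 2 and the arbitrariness of $A$ complete the proof. ∎

### F. Proof of Theorem 4

Let $Y^0:=Vy^0$ and $\tilde Y:=(Y-Y^0)/\sigma$. This change of variable maps $\mathcal N$ onto its counterpart for unit noise. It maps $Q$ to a law $\tilde Q_\sigma$ with drift
$$\tilde y_\sigma(\tilde Y):=\big(\hat y(Y^0+\sigma\tilde Y)-y^0\big)/\sigma.$$

The differential equations in the proof of Lemma 1 now have continuously differentiable right-hand sides. For each $\tilde Y\in\mathbb C$, the drift $\tilde y_\sigma$ therefore converges uniformly to the output $\tilde y_0$ of the linearized observer. In the same way, $(\Phi_{\xi_0}^{-1}(\sigma B)-Y^0)/\sigma$ converges almost surely. Hence $\tilde Q_\sigma$ converges weakly to the law $\tilde Q_0$ associated with the linearized observer. Lemma 1(b) also gives $\|\tilde y_\sigma\|_\infty\le c\|\tilde Y\|_\infty$, uniformly in $\sigma$.

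For $\sigma\ge0$, put $D_\sigma:=\inf_{P\in\mathcal N}\mathrm{KL}(P\|\tilde Q_\sigma)$. Then $D_\sigma=\Delta/(2\sigma^2)$ for $\sigma>0$. The proofs of Lemma 2 and Proposition 2 use only the conclusions of Lemma 1, and the linearized observer satisfies these. Thus $2D_0$ is the sum in the statement, and $D_0$ is an infimum over smooth priors.

For each smooth prior, (12) and dominated convergence give $\mathrm{KL}(P_z\|\tilde Q_\sigma)\to\mathrm{KL}(P_z\|\tilde Q_0)$. Hence $\limsup_{\sigma\to0}D_\sigma\le D_0$.

Along any sequence $\sigma\to0$, the minimizers are tight by (F1), and their limit points belong to $\mathcal N$. Joint lower semicontinuity then gives $\liminf_{\sigma\to0}D_\sigma\ge D_0$. ∎
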